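# Spines for online multiclass prediction with submodular costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the 1-nearest neighbor algorithm on a path is a nearly optimal online predictor for every submodular measure of label regularity. For any nonnegative submodular cost on $n$ nodes, any budget $k$ and any fixed $\varepsilon>0$, the nodes can be ordered so that each set of cost at most $k$ consists of $O((d+1)\log^5 n)$ intervals. Here $d$ is the VC dimension of the sets of cost at most $(1+\varepsilon)k$. For cuts in a weighted hypergraph with $m$ hyperedges, we also give a deterministic polynomial-time algorithm that makes $O(d\log(m+n))$ mistakes. The mistake bounds hold for any number of labels.

*Key words:* On-line learning, prediction on graphs, submodular functions, crossing number

## 1. Introduction

We study the following game on a set $V$ of $n\ge2$ nodes. Nature fixes a hidden labelling $\mathbf u:V\to L$ and presents the nodes one at a time. The algorithm guesses the label of each node and is then told the correct one. We count the wrong guesses.

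When $V$ is the node set of a graph $G$, the usual measure of difficulty is the cut size $\Phi_G(\mathbf u)$. Weighted, directed and hypergraph cuts, and ferromagnetic energies with external fields, are other natural measures. All of them are *submodular*: they satisfy $f(S\cup T)+f(S\cap T)\le f(S)+f(T)$. Given a submodular $f:2^V\to\mathbb R_{\ge0}$ and a budget $k$, let
$$\mathcal F_k=\{S\subseteq V: f(S)\le k\}.$$
A labelling is *within budget* $k$ if it is the indicator of a set in $\mathcal F_k$, or if every union of its label classes is in $\mathcal F_k$.

Let $d(k)$ be the VC dimension of $\mathcal F_k$. By querying a shattered set, Nature can force $d(k)$ mistakes on any deterministic algorithm, and $d(k)/2$ expected mistakes on any randomized one.

Herbster, Lever, and Pontil [12] turn a connected graph into a path, its *spine*, at most doubling every cut. They then run the 1-nearest neighbor (1-NN) algorithm, which copies the closest known label on the path. Fakcharoenphol and Kijsirikul [9] prove that on a path with $\kappa\ge1$ cut edges, 1-NN makes
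$$O(\kappa\log(n/\kappa)+\kappa)$$
mistakes for every label set. The spine of [12] comes from a spanning tree, so it is defined only for graphs. On a well-connected graph its guarantee can also be far above $d(k)$.

We prove that every submodular function has a nearly optimal spine at every budget. For each $f$, $k$ and $0<\varepsilon\le1$, there is one path on $V$ on which every labelling within budget $k$ has
$$O\big(\varepsilon^{-2}D\log^5 n\big)\text{ cut edges},\qquad\text{where } D=1+d((1+\varepsilon)k).$$
Hence 1-NN on this path is within a polylogarithmic factor of the best possible mistake bound for budget $(1+\varepsilon)k$. Small VC dimension alone gives no such path: the lines of a projective plane have VC dimension 2 and force $\Omega(\sqrt n)$ cut edges.

The bound does not involve $d$ at larger budgets, and this matters. If a single hyperedge of weight $3k$ contains all nodes, then $d(2k)=1$ while $d(3k)=n$. Any mistake bound that is linear, or even concave, in the cost is therefore $\Omega(n)$ at budget $k$.

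The spine theorem is existential, and we show that polynomially many evaluations of $f$ cannot find the path in general. For weighted hypergraphs we give a separate polynomial-time algorithm, which loses only one logarithmic factor. We do not know whether an efficient algorithm can make $D\operatorname{polylog}n$ mistakes for every submodular $f$.

Section 2 constructs the spine, and Section 3 treats hypergraphs.

### 1.1. Other related work

Cesa-Bianchi, Gentile, and Vitale [3] predict optimally on trees, up to a constant factor. Herbster, Pasteris, and Ghosh [13] match this with an algorithm that also exploits the connectivity of general graphs. Random spanning trees [4] give nearly tight bounds in terms of the resistance-weighted cut size. These results all concern pairwise cuts. Hypergraph cuts [11] and symmetric submodular functions [2] have been used as regularizers in batch learning.

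The Halving algorithm makes $O(d(k)\log n)$ mistakes on $\mathcal F_k$, but it counts the consistent sets. Wu [19] shows that, for general classes, polynomially many calls to an empirical risk minimizer cannot recover the Halving bound. For hypergraphs, $d(k)$ is closely related to the hypergraph $k$-cut problem, whose approximation is tied to that of densest subgraph [6]. Our algorithm never has to estimate it.

Paths of low crossing number are due to Welzl [18] and Chazelle and Welzl [5], and we use their reweighting method. When $\mathcal F_k$ consists of the down-sets of a partial order, Dilworth's theorem [7] gives a spine by concatenating $d(k)$ chains. The exchange of two independent copies in Lemma 2 is adapted from Razborov's argument on submodular complexity measures [15]. Our version does not need complements to be cheap.

Predicting along routes of low congestion is from [8]. Section 3 combines that idea with multiplicative length updates, as in online cut problems [1], and with ball growing, as in multiway cut rounding [10].

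## 2. The 1-NN algorithm with submodular costs

Fix $f$, $0<\varepsilon\le1$, and $k>0$ with $\mathcal F_k\ne\emptyset$. Let $D$ be as above, and put
$$N=\lceil 3(D+\log_2(4/\varepsilon))\rceil .$$
For $Y\subseteq V$, define
$$f_Y(S)=\min\{f(S'):S'\cap Y=S\cap Y\},\qquad \bar f(Y)=\mathbb E\,f_Y(R),$$
where $R$ is a uniformly random subset of $V$. Thus $\bar f(Y)$ is the average cost of a random pattern on $Y$. Both quantities are nondecreasing in $Y$.

A family of disjoint nonempty sets is *separable* if it has one member, or if some $T\in\mathcal F_k$ divides it into two nonempty separable subfamilies, one with all members inside $T$ and one with all members outside $T$. Dropping or shrinking members preserves separability, since we can skip the divisions that become trivial.

We use two standard facts. Sauer's lemma [16] says that a family of VC dimension at most $D$ has at most $\sum_{i\le D}\binom yi$ traces on a set of size $y$. The uncrossing inequality says that
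$$\sum_{j=1}^p f(\{a\ge j\})\le\sum_{i=1}^p f(T_i)\qquad\text{when } a=\sum_{i=1}^p\mathbf 1_{T_i}. \tag{1}$$
It follows by replacing non-nested pairs with their union and intersection until the sets form a chain.

We begin with a simple lemma. It says that a large set costs noticeably more than $k$, while splitting a set in two by a member of $\mathcal F_k$ adds only $k$.

**Lemma 1.**

(a) *If $|Y|\ge N$, then $\bar f(Y)>(1+\varepsilon/2)k$.*

(b) *For all $Y,S,T$, we have $f_{Y\cap T}(S)+f_{Y\setminus T}(S)\le f_Y(S)+f_Y(T)$.*

(c) *If $Y_1,\dots,Y_p\subseteq Y$ form a separable family, then $\sum_i f_{Y_i}(S)\le f_Y(S)+(p-1)k$ for all $S$.*

**Proof:** (a) Let $y=|Y|$ and suppose $\bar f(Y)\le(1+\varepsilon/2)k$. By Markov's inequality, at least an $\varepsilon/4$ fraction of the subsets of $Y$ are traces of $\mathcal F_{(1+\varepsilon)k}$. Sauer's lemma gives
$$\frac\varepsilon4\,2^y\le\sum_{i\le D}\binom yi\le 2^D(3/2)^y .$$
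Since $(4/3)^3>2$, we get $y<N$.

(b) Let $S'$ and $T'$ attain $f_Y(S)$ and $f_Y(T)$. Then $S'\cap T'$ agrees with $S$ on $Y\cap T$, and $S'\cup T'$ agrees with $S$ on $Y\setminus T$. Apply submodularity.

(c) Apply (b) at each of the $p-1$ divisions. ∎

Averaging over $S$ gives the versions of (b) and (c) for $\bar f$.

Sets $S_1,\dots,S_r$ partition $V$ into *atoms*, the classes of nodes that belong to exactly the same $S_i$. Let $X$ contain one node from each atom. The *slice* $X_j$ consists of the nodes of $X$ that lie in exactly $j$ of the sets. The next lemma strengthens (1): the same total cost pays for random patterns on the slices.

**Lemma 2.** $\sum_{j=1}^{r-1}\bar f(X_j)\le\sum_{i=1}^r f(S_i)$.

**Proof:** Let $I=\bigcap_iS_i$. Replace $f$ by $S\mapsto f(S\cup I)$ on the ground set $\bigcup_iS_i\setminus I$, and replace $S_i$ by $S_i\setminus I$. This preserves the right side and cannot decrease the left side. So we may assume that every node is in at least one and at most $r-1$ of the sets.

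For $a:V\to\{0,\dots,p\}$, write $F_p(a)=\sum_{j=1}^pf(\{a\ge j\})$. Submodularity at each level gives
$$F_p(\max(a,b))+F_p(\min(a,b))\le F_p(a)+F_p(b). \tag{2}$$
Also $F_{p+1}(a)=F_p(a)+f(\emptyset)$ and $F_{p+1}(a+1)=F_p(a)+f(V)$.

Let $a_i=\mathbf 1_{S_1}+\dots+\mathbf 1_{S_i}+\xi_i$, where $\xi_i$ assigns an independent fair bit to each atom of $S_1,\dots,S_i$. Put $c_i=\mathbb E\,F_{i+1}(a_i)$, so that $c_0=(f(\emptyset)+f(V))/2$. We claim that $c_{i+1}\le c_i+f(S_{i+1})$.

Write $S=S_{i+1}$, and take independent copies $a,a'$ of $a_i$. Let $b$ equal $a$ outside $S$ and $a'+1$ on $S$. Let $b'$ equal $a'$ outside $S$ and $a+1$ on $S$. Each of $b,b'$ is distributed as $a_{i+1}$. Since $|a-a'|\le1$ everywhere,
$$\max(a+1,\;a'+2\cdot\mathbf 1_S)=b+1,\qquad \min(a+1,\;a'+2\cdot\mathbf 1_S)=b'.$$
By (1), $F_{i+3}(a'+2\cdot\mathbf 1_S)\le F_{i+1}(a')+2f(S)$. Apply (2) with $p=i+3$ and cancel $f(\emptyset)+f(V)$ from both sides. This gives
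$$F_{i+2}(b)+F_{i+2}(b')\le F_{i+1}(a)+F_{i+1}(a')+2f(S),$$
and taking expectations proves the claim.

Finally, $\{a_r\ge1\}=V$ and $\{a_r\ge r+1\}=\emptyset$. For $1\le j\le r-1$, the set $\{a_r\ge j+1\}$ meets $X_j$ in a uniformly random subset. Hence
$$f(V)+f(\emptyset)+\sum_{j=1}^{r-1}\bar f(X_j)\le c_r\le c_0+\sum_if(S_i),$$
which suffices because $f\ge0$. ∎

The right side of Lemma 2 grows with $r$, so a single slice may be far more expensive than our budget. The main step is to cut the slices into many sets of size at least $N$, paying about $k$ per cut. Lemma 1(a) then limits how many such sets there can be.

**Theorem 1.** *Any $r\ge1$ sets of $\mathcal F_k$ have $O(\varepsilon^{-1}rN\log^3n)$ atoms.*

**Proof:** We may assume $r\le n$. Call the sets $S_1,\dots,S_r$, and define $X$ and its slices as above. Discard the slices with fewer than $N$ nodes, which include $X_0$ and $X_r$. This loses at most $(r+1)N$ nodes.

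*Cells.* Starting from each remaining slice, repeatedly split a part by some $S_i$ whenever both sides have at least $N$ nodes. Call the final parts *cells*, and let $c$ be their number. The cells of one slice form a separable family. Lemmas 1 and 2 give $c(1+\varepsilon/2)k\le rk+ck$, so
$$c\le 2r/\varepsilon .$$

The *core* of a cell $C$ is the vector in $\{0,1\}^r$ whose $i$-th bit says whether $S_i$ contains more than half of $C$. A node $x\in C$ *deviates* at $i$ if $\mathbf 1_{S_i}(x)$ differs from that bit. Since $C$ cannot be split, fewer than $N$ of its nodes deviate at any one index. At most one node of $C$ deviates nowhere. Every other node has a *type* $\tau$, the power of two such that it deviates at $\tau$ or more indices but at fewer than $2\tau$.

Fix a type $\tau$ and an integer $J\ge1$. Call a cell *large* if it has at least $64NJ$ nodes of type $\tau$, and let $c_{\tau,J}$ be the number of large cells. We will prove that
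$$J\,c_{\tau,J}=O(\varepsilon^{-1}r\log n). \tag{3}$$
This implies the theorem. Indeed, the number of nodes of type $\tau$ is at most
$$64N\Big(c+\sum_{J\le n}c_{\tau,J}\Big)=O(\varepsilon^{-1}rN\log^2n),$$
and there are $O(\log n)$ types.

*Pieces.* Color the indices $1,\dots,r$ independently. An index gets color $0$ with probability $1/(8\tau)$, gets each of the colors $1,\dots,J$ with probability $1/(8\tau J)$, and otherwise stays uncolored. Let $I_j$ be the set of indices of color $j$.

For a large cell $C$ and $1\le j\le J$, let $Y_{C,j}$ consist of the nodes of type $\tau$ in $C$ that deviate at exactly one colored index, that index having color $j$. Suppose $C$ has $\mu J$ nodes of type $\tau$, so $\mu\ge64N$. Then
$$\mathbb E|Y_{C,j}|\ge\mu J\cdot\frac{\tau}{8\tau J}\Big(1-\frac1{4\tau}\Big)^{2\tau}\ge\frac\mu{16}\ge4N .$$
Let $n_i<N$ count the nodes of type $\tau$ in $C$ that deviate at $i$. We have $|Y_{C,j}|\le\sum_{i\in I_j}n_i$. This sum has mean at most $\mu/4$ and variance at most $N\mu/4$, so $\mathbb E|Y_{C,j}|^2\le\mu^2/8$. The Paley–Zygmund inequality gives
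$$\Pr[\,|Y_{C,j}|\ge2N\,]\ge1/128 .$$

Let $h_j=\sum_{i\in I_j}\mathbf 1_{S_i}$, and let $z$ be the sum of the core bits of $C$ over $I_j$. On $Y_{C,j}$ the function $h_j$ takes the values $z\pm1$. On every $Y_{C,j'}$ with $j'\neq j$ it equals $z$. Whenever $|Y_{C,j}|\ge2N$, choose $N$ of its nodes with a common value of $h_j$ and call them a *piece*. One of the level sets
$$T_{j,a}=\{h_j\ge a\},\qquad 1\le a\le|I_j|,$$
separates this piece from all other pieces of $C$. By (1),
$$\sum_af(T_{j,a})\le k|I_j|. \tag{4}$$
Let $M$ be the number of pieces. Then $M\le Jc_{\tau,J}$ and $\mathbb EM\ge Jc_{\tau,J}/128$.

*Sharing the level sets.* A level set may be expensive, so many cells must share its cost. Let $G_C$ be the union of the pieces of $C$, and put
$$Q=4\tau+8\tau\lceil\ln(256n^2)\rceil .$$
Group the large cells by the index of their slice modulo $Q$.

The number of ones in the core of a large cell is within $2\tau$ of its slice index. So two large cells in the same group but in different slices have cores that differ in at least $Q-4\tau$ places. The probability that none of these places has color $0$ is at most $1/(256n^2)$. Let $\mathcal E$ be the event that every such pair of cores differs at an index of color $0$. Then $\Pr[\mathcal E]\ge255/256$.

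If $\mathcal E$ holds, the nonempty sets $G_C$ of each group form a separable family. To see this, note that no node of $G_C$ deviates at an index of color $0$. We can therefore divide the family by the sets $S_i$, $i\in I_0$, in turn. Each resulting subfamily lies in a single slice, and so is separable.

*Counting.* Assume $\mathcal E$, and let $c'$ be the number of cells that contain a piece. Summing over these cells, Lemmas 1(c) and 2 give
$$\sum_C\bar f(G_C)\le rk+c'k .$$
In each such cell, split off the pieces one at a time using their level sets. This takes $M-c'$ splits in all. By Lemma 1(b), a split of $G_C$ by $T_{j,a}$ raises the sum of $\bar f$ over the parts by at most $f_{G_C}(T_{j,a})$.

If $p\ge1$ cells of one group use $T_{j,a}$, then by Lemma 1(c) their increases total at most $f(T_{j,a})+pk$. Sum over the level sets and the $Q$ groups, and use (4) and Lemma 1(a):
$$M(1+\varepsilon/2)k\le rk+c'k+(M-c')k+Qk\sum_{j=1}^J|I_j| .$$
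Thus $\varepsilon M/2\le r+Q\sum_{j\ge1}|I_j|$ on $\mathcal E$. The right side has expectation $r+Qr/(8\tau)=O(r\log n)$, while $\mathbb E[M\mathbf 1_{\mathcal E}]\ge Jc_{\tau,J}/256$. This proves (3). ∎

We can now build the spine.

**Theorem 2.** *There is a path on $V$ on which every labelling within budget $k$ has $O(\varepsilon^{-2}D\log^5n)$ cut edges, where $D=1+d((1+\varepsilon)k)$. On this path the 1-NN algorithm makes $O(\varepsilon^{-2}D\log^6n)$ mistakes on every such labelling, for any label set and any query order.*

**Proof:** By Theorem 1, any $r\ge1$ sets of $\mathcal F_k$ have at most $Ar$ atoms, where $A=O(\varepsilon^{-2}D\log^3n)$. Following [5, 18], we grow a spanning tree on $V$ from the empty forest. Give each $S\in\mathcal F_k$ the weight $2^{\kappa(S)}$, where $\kappa(S)$ counts the current edges that $S$ cuts.

Suppose the forest has $s\ge2$ components, and pick one node from each. Among these nodes, take the pair that is separated by the smallest fraction $\gamma$ of the total weight, and join it by an edge.

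We claim that $\gamma\le4A\ln s/s$. If $\gamma>0$, sample $r=\lceil2\ln s/\gamma\rceil$ sets independently in proportion to their weights. The probability that some pair is separated by none of them is at most $\binom s2s^{-2}<1$. Hence $s\le Ar\le4A\ln s/\gamma$, as claimed.

The new edge multiplies the total weight by $1+\gamma$. The final weight is therefore at most $|\mathcal F_k|\exp(4A\ln^2n)$, and $|\mathcal F_k|\le(n+1)^D$ by Sauer's lemma. So every $S\in\mathcal F_k$ cuts $O(A\log^2n)$ tree edges. Listing the nodes in depth-first order gives a path and at most doubles each cut.

Now let $\mathbf u$ be a labelling all of whose unions of classes lie in $\mathcal F_k$. A uniformly random union cuts each cut edge of $\mathbf u$ with probability $1/2$. So $\mathbf u$ also has $O(A\log^2n)$ cut edges. The mistake bound follows from the bound of [9] quoted in the introduction. ∎

The theorem is false with $d(k)$ in place of $d((1+\varepsilon)k)$. Let $V$ be a projective plane of order $p$, viewed as a matroid of rank 3. Take $f(S)=\operatorname{rank}(S)-|S|/(2n)$ and $k=2-(p+1)/(2n)$. Then $\mathcal F_k$ consists of the empty set, the singletons and the lines, so $d(k)=2$. Any two points are separated by $2p$ of the $n$ lines. On every path, some line therefore cuts $\Omega(\sqrt n)$ edges.

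The path also cannot be found with polynomially many evaluations of $f$. Take a random set $R$ of size $n/2$ and $k\approx\sqrt n\log n$. Svitkina and Fleischer [17, Section 3.1] show, in a different scaling, that
$$f(S)=\min\{|S|,\ n-|S|,\ k+|S\triangle R|,\ k+|S\triangle(V\setminus R)|\}$$
is submodular. They also show that, with probability $1-o(1)$, polynomially many evaluations all return $\min\{|S|,n-|S|\}$. The path produced from those answers does not depend on $R$, so with high probability $R\in\mathcal F_k$ cuts it $\Omega(n)$ times. Yet $\mathcal F_{2k}$ lies in four Hamming balls of radius $2k$, so $d(2k)=O(k)$.

## 3. The routing algorithm on hypergraphs

Let $H$ be a hypergraph on $V$ with $m\ge2$ hyperedges and positive rational weights $w_e$. Let $\Phi_H(\mathbf u)$ be the total weight of the hyperedges that contain two different labels. Take $f(S)=\Phi_H(\mathbf 1_S)$, and define $d(\cdot)$ from this $f$. Note that $d(0)\ge1$.

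A *route* is a sequence of distinct hyperedges in which consecutive ones intersect. It joins the nodes of its first hyperedge to those of its last. Given lengths on the hyperedges, the distance between two distinct nodes is the least total length of a route joining them. A *flow* from $q$ to a set $U$ is a probability distribution on routes joining $q$ to $U$. We write $\phi_e$ for the probability that it uses $e$.

We first describe an algorithm with parameters $k$, $D$ and $\delta\le1/10$, where $D$ and $1/\delta$ are integers. Put $K=2D/\delta^2$ and $B=2K/\delta$. The algorithm keeps numbers $\omega_e$, initially 1, and uses the lengths
$$\ell_e=\frac{k\,\omega_e}{w_e\,\Omega},\qquad\text{where }\Omega=\sum_e\omega_e .$$
A flow is *cheap* if $\sum_e\phi_e\ell_e\le1-\delta$ and $\phi_e\le Bw_e/k$ for all $e$. For a new query $q$, a label $y$ is *plausible* if there is no cheap flow from $q$ to the known nodes whose labels differ from $y$.

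1. Predict a plausible label among those already seen. If there is none, predict anything.
2. After a mistake, check whether the true label was plausible. If it was not, take a cheap flow $\phi$ witnessing this, put $g_e=k\phi_e/(Bw_e)\in[0,1]$, and multiply each $\omega_e$ by $1+\delta g_e$.

Each test is a minimum-cost flow problem in the incidence graph of $H$. We take a vertex solution. The capacities never change, so these solutions, and hence the numbers $\omega_e$, have polynomial bit length.

**Theorem 3.** *For every $0<\varepsilon\le1$ there is a deterministic algorithm, given only $H$ and $\varepsilon$, that makes*
$$O\Big(\varepsilon^{-5}\,d\big((1+\varepsilon)\Phi_H(\mathbf u)\big)\log(m+n)\Big)$$
*mistakes on every labelling $\mathbf u$, for any label set and any query order. Its running time is polynomial in the size of $H$ and $1/\varepsilon$.*

**Proof:** First assume that $\Phi_H(\mathbf u)\le k$ and $d((1+10\delta)k)<D$, and consider the algorithm above. Call a mistake *far* if it causes no update.

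*Updates.* Suppose there are $W\geq1$ updates. Each multiplies $\Omega$ by
$$1+\frac\delta B\sum_e\phi_e\ell_e\le1+\frac{\delta(1-\delta)}B .$$
Let $F$ be the set of cut hyperedges. Every route used in an update joins different labels, so it meets $F$. Hence $\sum_{e\in F}w_eg_e\ge k/B$ in each update. Since $F$ has weight at most $k$, the values $g_e$ of some $e\in F$ sum to at least $W/B$. Using $1+\delta g\ge(1+\delta)^g$ on $[0,1]$, we get
$$(1+\delta)^{W/B}\le\Omega\le m\exp\big(\delta(1-\delta)W/B\big).$$
As $\ln(1+\delta)\ge\delta-\delta^2/2$, this gives $W\le2B\delta^{-2}\ln m$.

*Far mistakes.* Divide the run into at most $1+2\delta^{-2}\ln m$ periods, each with at most $B$ updates. We show that each period has fewer than $K$ far mistakes.

Within a period, $\Omega$ grows by a factor of at most $e^\delta\le1+2\delta$. Define $\ell^*$ by the formula for $\ell$, using the final $\omega_e$ and the initial $\Omega$ of the period. Then $\ell\le\ell^*$ throughout the period, and $w\cdot\ell^*\le(1+2\delta)k$.

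Suppose there is no cheap flow from $q$ to $U$. By Farkas' lemma, there are $a\ge0$ and $b_e\ge0$, not all zero, such that every route $P$ from $q$ to $U$ satisfies
$$a\,\ell(P)+b(P)>a(1-\delta)+(B/k)\,w\cdot b .$$
Scale them so that the right side is $1-\delta$. Then $a\le1$ and $w\cdot b\le k/B$, and every such route has length more than $1-\delta$ under $\ell+b$.

At a far mistake the true label is plausible. If it is new, there is no cheap flow to the set of all known nodes. If it is not new, the predicted label was also plausible, and each known node disagrees with one of these two labels. In both cases, at most two vectors $b$ put the query at distance more than $1-\delta$ from all known nodes.

Suppose the period has far mistakes $q_1,\dots,q_K$. Add their vectors to $\ell^*$ to obtain lengths $\lambda$. The nodes $q_i$ have pairwise $\lambda$-distances more than $1-\delta$, and
$$w\cdot\lambda\le(1+2\delta)k+2Kk/B=(1+3\delta)k .$$

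Call a hyperedge *long* if $\lambda_e>1-3\delta$, and *short* otherwise. The long hyperedges weigh at most $k(1+3\delta)/(1-3\delta)\le(1+9\delta)k$ in total.

A short hyperedge meets at most one of the balls of radius $\delta$ around the $q_i$. If the radius of that ball is instead drawn uniformly from $[0,\delta]$, the ball cuts the hyperedge with probability at most $\lambda_e/\delta$. So we can choose the radii such that the weight of the short hyperedges cut, summed over the $K$ balls, is at most $2k/\delta$. The $D$ cheapest balls account for at most $2kD/(\delta K)=\delta k$ of this.

Delete the long hyperedges and the short ones cut by these $D$ balls. This removes weight at most $(1+10\delta)k$ and leaves the $D$ centers in different components. Unions of components shatter the centers, contradicting $d((1+10\delta)k)<D$.

The total number of mistakes is thus at most
$$W+K(1+2\delta^{-2}\ln m)=O(\delta^{-5}D\log m).$$

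*Removing the parameters.* Let $\delta=1/\lceil30/\varepsilon\rceil$. Run one copy of the algorithm for each $D\in\{2,\dots,n+1\}$ and each of the following values of $k$:
$$\tfrac14\min_ew_e,\qquad\text{and}\qquad w_e(1+\delta)^j\quad\text{for all $e$ and } 0\le j\le\lceil\log_{1+\delta}m\rceil .$$
If $\Phi_H(\mathbf u)>0$, the heaviest cut hyperedge supplies a value of $k$ between $\Phi_H(\mathbf u)$ and $(1+\delta)\Phi_H(\mathbf u)$. If $\Phi_H(\mathbf u)=0$, the first value has $d((1+10\delta)k)=d(0)$. So some copy satisfies our assumptions with $D=1+d((1+\varepsilon)\Phi_H(\mathbf u))$.

Combine the copies by weighted majority [14]: predict the label of largest total weight, and halve the weight of each copy that errs. Whenever the vote is wrong, at least half of the weight is wrong, however many labels there are. The vote therefore makes $O(M^*+\log(mn/\varepsilon))$ mistakes, where $M^*$ is the number made by the best copy. ∎

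On a connected unweighted graph, the spine of [12] shows that $d(k)\le2k+1$. Theorem 3 then gives $O((1+\Phi_G(\mathbf u))\log n)$ mistakes, as in [9, 12], and it gives fewer when $d(2k)$ is much smaller than $k$. The logarithm cannot be removed from a bound in terms of $d$: on a path $d(2)\le3$, while a single cut edge can force $\Omega(\log n)$ mistakes.
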